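# A Short Proof of the Guarantees for Counterfactual Conservative Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shao et al. introduced Counterfactual Conservative Q-Learning (CFCQL) for offline multi-agent reinforcement learning. Their main theorem says that it underestimates the value of a policy, using a penalty that does not grow with the number of agents. Their proof treats exact Bellman updates and imports the finite-sample analysis from single-agent CQL. We give a short, self-contained proof in which completing a square and subtracting two Bellman equations yields the estimation error exactly, sampling error included. The same identity gives their performance and safe improvement theorems, and their comparison of penalties takes one line. Hoeffding's inequality supplies the constants that the original statements leave unspecified. A three-state example shows that these constants, unlike the penalty, must depend on the number of agents.

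## 1 Introduction

Offline reinforcement learning (RL) evaluates and improves policies using recorded transitions alone. Actions with few samples can look better than they are, and the learner has no further trials with which to correct the mistake. Conservative Q-Learning (CQL) [2] counters this by lowering the values of actions that the policy uses more often than the data does.

With $n$ cooperating agents, CQL applied to joint actions (MACQL) can charge a penalty exponential in $n$. Shao et al. [1] average $n$ single-agent penalties instead. Their Theorem 4.1, which we take as the main theorem, states that this smaller penalty still gives a lower bound on the true value. Their Theorems 4.2–4.4 compare the two penalties and the resulting policy guarantees.

The finite-sample arguments in [1] are largely external. Theorem 4.1 is proved for the exact Bellman operator, and the sampling term is then taken from [2]. Theorem 4.4 rests on [2, Theorem 3.6], which in turn builds on the analysis of Achiam et al. [3].

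This paper replaces that chain with one identity. Our contributions are these. (1) We prove the main theorem for exact and sampled updates at once, with no lemma from [1] or [2] and no propagation of errors through the iterates. (2) We obtain the other three theorems without comparing the state distributions of the true and empirical models. (3) We give explicit concentration constants and show that their dependence on $n$ cannot be removed.

## 2 Related Works

**Offline RL.** Kumar et al. [2] proved the single-agent lower bound and observed that the regularizer acts as a change of reward. Zhang et al. [4] note that the penalty is a $\chi^2$-divergence. The work closest to ours in method is that of Buckman et al. [5]. They analyze other penalties through the empirical resolvent and treat the penalized value as a proxy objective. More recently, Kim and Oh [6] adapt the theorem of [2] to a multi-step operator, and Liu et al. [7] study a form of CQL with function approximation.

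**Model-based evaluation.** Our identity is the resolvent form of the simulation lemma [8], with a penalty in the reward. Testing the empirical model on the true value function is a standard device; see Azar et al. [9]. The union bound over vertices of a cube follows Weissman et al. [10]. These tools are not new. Our contribution is to reduce the analysis of CFCQL to them.

**Offline multi-agent RL.** The algorithm and the four guarantees are due to Shao et al. [1], and we know of no other proof of them. We retain their use of Jensen's inequality, their upper bounds on the penalties, and their final calculation of the threshold on $n$. Jin and Montana [11] use the same regularizer with different Bellman targets and prove error bounds in total variation.

## 3 Preliminary

### 3.1 Symbols

The model $M$ has a finite state set $S$, joint actions $\mathbf a\in A^n$ with $A$ finite, transition kernel $T$, and discount $\gamma\in[0,1)$. Rewards have mean $r$ and absolute value at most $R_{\max}>0$. Put $H=R_{\max}/(1-\gamma)$. Policies are stationary products $\pi=\prod_i\pi^i(a^i|s)$. Inequalities between functions are pointwise.

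The dataset $\mathcal D$ has counts $N(s)$ and $N(s,\mathbf a)$, and $N=\min_sN(s)$. As in the proofs of [1], Q functions are tabular, and the behavior policy is identified with $\beta(\mathbf a|s)=N(s,\mathbf a)/N(s)$, assumed to be a positive product $\prod_i\beta^i(a^i|s)$. We suppose that every state is visited; Appendix A.1 also treats unvisited states. Sample averages define the empirical model $\hat M=(\hat r,\hat T)$.

### 3.2 Value Functions

Let $r^\pi$ and $P^\pi$ be the reward vector and state transition matrix of $\pi$, so that $V^\pi=r^\pi+\gamma P^\pi V^\pi$. Let $\mathcal T^\pi$ be its Bellman operator on Q functions. The empirical counterparts are $\hat r^\pi$, $\hat P^\pi$ and $\hat{\mathcal T}^\pi$.

Fix an initial distribution. We write $J(\pi,M)$ and $J(\pi,\hat M)$ for the two returns, and $d^\pi$ for the normalized discounted state distribution in $\hat M$.

### 3.3 Counterfactual Conservative Q-Learning

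Fix $\alpha>0$ and weights $\lambda_i\ge0$ with sum one, which may depend on $s$ and $\pi$. CFCQL evaluates $\pi$ by iterating

$$
\hat Q_{k+1}=\arg\min_Q\ \alpha\,\mathbb E_{s\sim\mathcal D}\Big[\sum_i\lambda_i\,\mathbb E_{a^i\sim\pi^i,\,\mathbf a^{-i}\sim\beta^{-i}}Q-\mathbb E_{\mathbf a\sim\beta}Q\Big]+\frac12\mathbb E_{\mathcal D}\big[(Q-\hat{\mathcal T}^\pi\hat Q_k)^2\big].\tag{1}
$$

This is [1, Eq. 4] with $\mu=\pi$. MACQL has $\mathbb E_{\mathbf a\sim\pi}Q$ in place of the sum over $i$. The associated penalties are

$$
D^{CF}(s)=\mathbb E_\pi\Big[\sum_i\lambda_i\frac{\pi^i}{\beta^i}-1\Big],\qquad D^{MA}(s)=\mathbb E_\pi\Big[\frac\pi\beta-1\Big].
$$

They are called $D^{CF}_{CQL}$ and $D_{CQL}$ in [1].

### 3.4 Sampling Error

For $f:S\to\mathbb R$ and a constant $C=C_{r,T,\delta}$, define

$$
e^\pi_f=\hat r^\pi-r^\pi+\gamma(\hat P^\pi-P^\pi)f,\qquad b(s)=\frac{C R_{\max}}{(1-\gamma)\sqrt{N(s)}}.
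$$

If $f=\mathbb E_\pi Q$, then $e^\pi_f=\mathbb E_\pi[\hat{\mathcal T}^\pi Q-\mathcal T^\pi Q]$.

The constant $C$ in [1] is inherited from [2], where it is introduced by assuming that the Bellman error concentrates. In the state-count notation of [2, Theorem 3.2] and [1, Theorem 4.1], that assumption bounds the error at the learned Q function by $b$, with probability at least $1-\delta$.

The policy theorems use two further constants, for which

$$
|\hat r-r|(s,\mathbf a)\le\frac{C_{r,\delta}}{\sqrt{N(s)}},\qquad \|(\hat T-T)(\cdot|s,\mathbf a)\|_1\le\frac{C_{T,\delta}}{\sqrt{N(s)}}\qquad\text{for all }s,\mathbf a.\tag{S}
$$

Let (P) denote the same event with pair counts $N(s,\mathbf a)$ in place of $N(s)$. Shao et al. use state counts and do not define the constants, whereas the underlying assumption in [2] uses pair counts. We therefore treat both readings. Appendix A.5 gives constants for which each event has probability at least $1-\delta$. Put $c=C_{r,\delta}+\gamma HC_{T,\delta}$.

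## 4 Proposed Analysis

Section 4.1 treats underestimation, Section 4.2 the size of the penalty, and Section 4.3 the learned policy. The theorems carry the same numbers as their counterparts in [1]. Their proofs are in Appendix A.

### 4.1 Underestimation

Iteration (1) converges to a limit $\hat Q^\pi$. With $\hat V^\pi=\mathbb E_\pi\hat Q^\pi$, the identity behind our results is

$$
\hat V^\pi-V^\pi=(I-\gamma P^\pi)^{-1}\big(e^\pi_{\hat V^\pi}-\alpha D^{CF}\big)=(I-\gamma\hat P^\pi)^{-1}\big(e^\pi_{V^\pi}-\alpha D^{CF}\big).\tag{2}
$$

**Theorem 4.1 (Lower bound on the value).** *Let $E_1$ be the event $e^\pi_{\hat V^\pi}\le b$, and $E_2$ the event $e^\pi_{V^\pi}\le b$.*

*(a) On $E_1$,*

$$
\hat V^\pi\le V^\pi-\alpha(I-\gamma P^\pi)^{-1}D^{CF}+(I-\gamma P^\pi)^{-1}b.\tag{3}
$$

*On $E_2$, the same holds with $\hat P^\pi$ in place of $P^\pi$.*

*(b) On either event, $\hat V^\pi\le V^\pi$ whenever $\alpha D^{CF}\ge b$, and in particular whenever*

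$$
\alpha>\frac{CR_{\max}}{1-\gamma}\max_s\frac1{\sqrt{N(s)}\,D^{CF}(s)}.
$$

*If $\hat{\mathcal T}^\pi=\mathcal T^\pi$, then $\hat V^\pi\le V^\pi$ for every $\alpha>0$.*

*(c) Suppose that the state-action pairs of $\mathcal D$ are fixed, their outcomes $(r,s')$ are drawn independently from $M$, and $\pi,\lambda$ do not depend on these outcomes. Let $\chi=1+\|D^{MA}\|_\infty$. Then $E_1$ and $E_2$ each have probability at least $1-\delta$, with $C$ equal to, respectively,*

$$
C_1=\Big(1+\frac{\alpha\|D^{CF}\|_\infty}{R_{\max}}\Big)\sqrt{2\chi\log\frac{|S|2^{|S|}}\delta},\qquad C_2=\sqrt{2\chi\log\frac{|S|}\delta}.
$$

The concentration assumption of [1] gives $\Pr(E_1)\ge1-\delta$. Parts (a) and (b) therefore contain all three assertions of [1, Theorem 4.1], with the same constant. Part (c) proves what is assumed there.

The second event gives an improvement. Since $\hat V^\pi$ grows in magnitude with $\alpha$, so does $C_1$, and the threshold in (b) then has $\alpha$ on both sides. With $C_2$, the threshold is explicit.

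### 4.2 Comparing the Penalties

**Theorem 4.2.** *At every state, $0\le D^{CF}\le D^{MA}$. If $j$ maximizes $\mathbb E_{\pi^j}[\pi^j/\beta^j]$ at that state, then*

$$
D^{MA}\ge D^{CF}\exp\Big(\sum_{i\ne j}\mathrm{KL}(\pi^i\|\beta^i)\Big).
$$

Dividing by $D^{CF}$, when it is nonzero, gives the ratio bound of [1].

### 4.3 Policy Guarantees

Assume from now on that $\beta^i\ge\epsilon$ for all $i$, where $0<\epsilon<1$. Let $\pi^*$ maximize $J(\cdot,M)$ over a policy class $\Pi$. For $X\in\{CF,MA\}$, let $\pi_X$ maximize over $\Pi$ the expected learned value at the initial state, which equals

$$
J(\pi,\hat M)-\frac\alpha{1-\gamma}\mathbb E_{d^\pi}D^X.\tag{4}
$$

As in [1], these maxima are assumed to be attained. Put $L_{CF}=\epsilon^{-1}-1$ and $L_{MA}=\epsilon^{-n}-1$.

**Theorem 4.3.** *On (S), for both values of $X$,*

$$
J(\pi_X,M)\ge J(\pi^*,M)-\frac{\alpha L_X}{1-\gamma}-\frac{2c}{(1-\gamma)\sqrt N}.
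$$

*On (P), the same holds with $\min_{s,\mathbf a}N(s,\mathbf a)$ in place of $N$.*

The last term is the "sampling error" of [1, Theorem 4.3].

For safe improvement, let $G=J(\pi^*,\hat M)-J(\beta,\hat M)$ and $\mathcal B(\pi,D)=\mathbb E_{d^\pi}\sqrt{1+D}$, with the penalty $D$ evaluated at $\pi$. The margins in [1, Appendix A.5] are

$$
\zeta^X=\frac{2\kappa\,\mathcal B(\pi_X,D^X)+\alpha L_X}{1-\gamma}-G,\qquad\kappa=c\sqrt{K/N}.
$$

That paper leaves the state in $N(s)$ free, and we read the count as $N$. The number of actions $K$ may be read as $|A|$ or as $|A|^n$.

**Theorem 4.4.** *(a) On (S), for either choice of $K$ and both values of $X$, we have $J(\pi_X,M)\ge J(\beta,M)-\zeta^X$. Moreover, $\zeta^{CF}\le\zeta^{MA}$ when*

$$
n\ge\log_{1/\epsilon}\Big(\frac1\epsilon+\frac{2\kappa}\alpha\Big(\frac1{\sqrt\epsilon}-1\Big)\Big).
$$

*(b) On (P), with $K=|A|^n$, the guarantee for MACQL is unchanged. The guarantee for CFCQL holds with the margin $\tilde\zeta^{CF}$ obtained by replacing $\mathcal B(\pi_{CF},D^{CF})$ with $\mathcal B(\pi_{CF},D^{MA})$. Moreover, $\tilde\zeta^{CF}\le\zeta^{MA}$ when $n\ge2\log_{1/\epsilon}(\epsilon^{-1/2}+2\kappa/\alpha)$.*

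Part (a) has exactly the margins and threshold of [1]. Under the pair-count reading, the original CFCQL guarantee is false, as the next section shows, and part (b) repairs it.

## 5 An Example

Take states $o,x,y$, with initial state $o$. Let $A=\{0,1\}$, $\gamma=1/2$, $R_{\max}=1$ and $\delta<1/4$.

- The states $x$ and $y$ are absorbing, with rewards $1$ and $0$.
- At $o$, the all-ones action $\mathbf 1$ pays $0$. It leads to $x$ with probability $1/4$ and to $y$ otherwise.
- Every other action at $o$ pays $1/2$ and leads to $y$.

Sample each pair $(s,\mathbf a)$ independently $3^z$ times, where $z$ is the number of zeros in $\mathbf a$. Then $N(s)=4^n$ and $\beta^i(1|s)=1/4=\epsilon$. Let $F$ be the event that the single sample of $(o,\mathbf 1)$ leads to $x$. It has probability $1/4>\delta$.

### 5.1 The Constant in the Lower Bound

Let $\pi$ play $\mathbf 1$ at $o$ and $y$, and follow $\beta$ at $x$. Then $D^{CF}=(3,0,3)$ on $(o,x,y)$, and $V^\pi(o)=1/4$. On $F$, inequality (3) at $o$ reads

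$$
1-3\alpha\le\frac14-\frac{21}4\alpha+\frac{4C}{2^n}.
$$

Any constant for which (3) holds with probability at least $1-\delta$ must therefore satisfy $C\ge\frac3{16}(1+3\alpha)2^n$. Here $C_1=(1+3\alpha)2^n\sqrt{2\log(24/\delta)}$, so its dependence on both $\alpha$ and $n$ is of the right order.

### 5.2 The Safe Improvement Margin

Let $\Pi$ contain all product policies, and take $\lambda_i=1/n$ and $\alpha=1/60$. Write $p=\pi(\mathbf 1|o)$. Then $J(\pi,M)=1/2-p/4$, while on $F$ we have $J(\pi,\hat M)=1/2+p/2$.

The penalty in (4) lies in $[0,1/10]$. Comparison with the policy that always plays $\mathbf 1$ shows that $\pi_{CF}$ has $p\ge4/5$ on $F$. Also $G=-4^{-n}/2$, $\mathcal B(\pi_{CF},D^{CF})\le2$ and $\kappa\le c2^{-n/2}$. Hence, on $F$,

$$
J(\beta,M)-J(\pi_{CF},M)\ge\frac15-\frac{4^{-n}}4,\qquad\zeta^{CF}\le\frac1{10}+8c\,2^{-n/2}+\frac{4^{-n}}2.
$$

By Appendix A.5, (P) has probability at least $1-\delta$ with $c=O(\sqrt n)$. With these constants and large $n$, the loss exceeds $\zeta^{CF}$ with probability at least $1/4$.

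## 6 Discussion and Conclusion

### 6.1 Limitations

Like the original analysis, ours concerns tabular updates and a product behavior policy. It does not cover the neural implementation. The explicit constants require independent outcomes, although the remaining arguments are deterministic. Theorem 4.4 orders two bounds and does not order the actual returns.

### 6.2 Conclusion

CFCQL is policy evaluation in the empirical model with a modified reward, so one identity describes its error and yields its value and policy guarantees. The counterfactual construction removes the dependence on $n$ from the cost of regularization. The cost of sampling still depends on the coverage of joint actions.

## A Detailed Proof

### A.1 Proof of Equation 2 and Theorem 4.1

*Proof of (2), (a) and (b).* We drop the superscript $\pi$ and put $g=\sum_i\lambda_i\pi^i/\beta^i-1$. Since $\beta$ is a product, the regularizer in (1) is $\alpha\mathbb E_{\mathcal D}[gQ]$. Up to a constant, the objective is thus $\frac12\mathbb E_{\mathcal D}[(Q-\hat{\mathcal T}\hat Q_k+\alpha g)^2]$, and

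$$
\hat Q_{k+1}=\hat{\mathcal T}\hat Q_k-\alpha g.
$$

This map is a $\gamma$-contraction in the supremum norm. Average its fixed-point equation over $\pi$. By the definition of $e_f$, we can write both $\hat V$ and $V$ in terms of either model:

$$
\begin{aligned}
\hat V&=\hat r+\gamma\hat P\hat V-\alpha D^{CF}&&=r+\gamma P\hat V+e_{\hat V}-\alpha D^{CF},\\
V&=\hat r+\gamma\hat PV-e_V&&=r+\gamma PV.
\end{aligned}\tag{A.1}
$$

Subtracting within each column gives (2). The matrix $(I-\gamma P)^{-1}=\sum_t\gamma^tP^t$ has nonnegative entries, as does $(I-\gamma\hat P)^{-1}$. This proves (a) and the first assertion of (b).

If $\hat{\mathcal T}=\mathcal T$, then $e_f=0$ for every $f$. The last assertion then follows from (2), because $\mathbb E_{\beta^i}[\pi^i/\beta^i]=1$ gives

$$
D^{CF}=\sum_i\lambda_ix_i,\qquad x_i:=\mathbb E_{\pi^i}\frac{\pi^i}{\beta^i}-1=\operatorname{Var}_{\beta^i}\frac{\pi^i}{\beta^i}\ge0.\qquad\square\tag{A.2}
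$$

*Proof of (c).* Hoeffding's inequality [12] states that independent variables $Z_k\in[-h_k,h_k]$ satisfy, for $t>0$,

$$
\Pr\Big[\sum_k(Z_k-\mathbb EZ_k)>t\Big]\le\exp\Big(-\frac{t^2}{2\sum_kh_k^2}\Big).
$$

Fix $s$, a number $h\ge H$, and $f\in[-h,h]^S$. For the samples $k$ at $s$, put $w_k=(\pi/\beta)(\mathbf a_k|s)$ and $Z_k=w_k(r_k+\gamma f(s'_k))$. Then

$$
N(s)e_f(s)=\sum_k(Z_k-\mathbb EZ_k),\qquad|Z_k|\le w_kh,\qquad\sum_kw_k^2=N(s)(1+D^{MA}(s)).
$$

So for any $m\ge1$, the probability that $e_f(s)>h\sqrt{2\chi\log(m/\delta)/N(s)}$ is at most $\delta/m$.

For $E_2$, take $f=V$, $h=H$ and $m=|S|$, and use a union bound over states.

For $E_1$, take $h=(R_{\max}+\alpha\|D^{CF}\|_\infty)/(1-\gamma)$, so that $\hat V\in[-h,h]^S$ by (A.1). The affine map $f\mapsto e_f(s)$ attains its maximum on this cube at a vertex. A union bound over states and vertices, with $m=|S|2^{|S|}$, finishes the proof. $\square$

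*Unvisited states.* Iteration (1) does not determine $Q$ at a state without data, so a convention is needed. Freeze $Q$ at $-H$ there, which amounts to setting $\hat r=-H$, $\hat T=0$ and $g=0$. Equation (2) is unchanged. Part (a) holds once $b$ is made large enough at those states, as is done in [2].

For (b), assume its hypotheses only at visited states, and consider a state attaining $u=\max(\hat V-V)$. If it is unvisited, then $u\le0$. Otherwise (A.1) gives $u\le\gamma u$, and again $u\le0$.

### A.2 Proof of Theorem 4.2

Let $q=\prod_{i\ne j}(1+x_i)\ge1$. By independence and (A.2),

$$
D^{MA}=(1+x_j)q-1\ \ge\ x_jq\ \ge\ D^{CF}q\ \ge\ D^{CF}\ \ge\ 0.
$$

Jensen's inequality gives $1+x_i\ge\exp\mathrm{KL}(\pi^i\|\beta^i)$, which bounds $q$ as required. $\square$

### A.3 Proof of Equation 4 and Theorem 4.3

Equation (A.1) says that $\hat V^\pi$ is the value of $\pi$ in $\hat M$ with reward $\hat r^\pi-\alpha D^{CF}$. This gives (4). For MACQL, use $g=\pi/\beta-1$ in the same derivation.

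Since $x_i\le\epsilon^{-1}-1$, we have $0\le D^X\le L_X$. Comparing $\pi_X$ with $\pi^*$ in (4) gives

$$
J(\pi_X,\hat M)\ge J(\pi^*,\hat M)-\frac{\alpha L_X}{1-\gamma}.\tag{A.3}
$$

Identity (2) also holds for $\alpha=0$. Averaging its second form over the initial state gives, for every $\pi$,

$$
\eta(\pi):=|J(\pi,\hat M)-J(\pi,M)|\le\frac{\mathbb E_{d^\pi}|e^\pi_{V^\pi}|}{1-\gamma}.\tag{A.4}
$$

Because $\|V^\pi\|_\infty\le H$, on (S) we have $|e^\pi_{V^\pi}(s)|\le c/\sqrt{N(s)}$ for all $\pi$ simultaneously. On (P), the same holds with $\min_{\mathbf a}N(s,\mathbf a)$ in place of $N(s)$. Replacing $\hat M$ by $M$ in (A.3) costs at most $\eta(\pi_X)+\eta(\pi^*)$, and the theorem follows. $\square$

### A.4 Proof of Theorem 4.4

Substitute $J(\pi^*,\hat M)=J(\beta,\hat M)+G$ in (A.3) and pass to $M$:

$$
J(\pi_X,M)\ge J(\beta,M)-\eta(\pi_X)-\eta(\beta)-\frac{\alpha L_X}{1-\gamma}+G.\tag{A.5}
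$$

(a) On (S), each $\eta$ is at most $\kappa/(1-\gamma)$. Since $\mathcal B\ge1$, (A.5) proves both guarantees. Since also $\mathcal B(\pi_{CF},D^{CF})\le\epsilon^{-1/2}$,

$$
(1-\gamma)(\zeta^{MA}-\zeta^{CF})\ge\alpha(\epsilon^{-n}-\epsilon^{-1})-2\kappa(\epsilon^{-1/2}-1).
$$

The condition on $n$ says that the right side is nonnegative.

(b) On (P), the Cauchy–Schwarz inequality gives

$$
|e^\pi_{V^\pi}(s)|\le c\sum_{\mathbf a}\frac{\pi(\mathbf a|s)}{\sqrt{N(s)\beta(\mathbf a|s)}}\le\kappa\sqrt{1+D^{MA}(s)}.
$$

Hence $\eta(\pi)\le\kappa\mathcal B(\pi,D^{MA})/(1-\gamma)$ by (A.4). As $\mathcal B(\beta,D^{MA})=1\le\mathcal B(\pi_X,D^{MA})$, (A.5) proves both guarantees.

Finally, put $v=\epsilon^{-n/2}$ and $v_0=\epsilon^{-1/2}$. Then $\mathcal B(\pi_{CF},D^{MA})\le v$, so

$$
(1-\gamma)(\zeta^{MA}-\tilde\zeta^{CF})\ge\alpha(v^2-v_0^2)-2\kappa(v-1)\ge(v+v_0)\big(\alpha(v-v_0)-2\kappa\big).
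$$

This is nonnegative under the stated condition. $\square$

### A.5 Constants for (P) and (S)

Assume independent outcomes as in Theorem 4.1(c), and put

$$
\ell=\log\frac{(2+2^{|S|})|S||A|^n}{\delta},\qquad C_{r,\delta}=R_{\max}\sqrt{2\ell},\qquad C_{T,\delta}=\sqrt{2\ell}.
$$

At each pair $(s,\mathbf a)$, apply Hoeffding's inequality to the two signs of the reward and to $\sigma(s')$ for each $\sigma\in\{-1,1\}^S$. Each bound fails with probability at most $e^{-\ell}$. Since $\|\hat T-T\|_1=\max_\sigma(\hat T-T)\sigma$, a union bound gives (P) with probability at least $1-\delta$.

As $N(s,\mathbf a)\ge\epsilon^nN(s)$, multiplying both constants by $\epsilon^{-n/2}$ gives (S). $\square$
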